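# A LITTLEWOOD THEOREM FOR PRIVATE CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private series of $N$ unbounded nonnegative counts is to be convolved with a public, finitely supported filter on the integers. Suppose that the first $k$ nonzero coefficients of the filter have magnitude at least 1, where $2\le k\le N$. Their positions and signs, and all later coefficients, are arbitrary. For $0<\varepsilon\le1$ and $0\le\delta\le e^{-8}\varepsilon$, we prove that every $(\varepsilon,\delta)$-differentially private algorithm has worst-case expected total squared error
$$\Omega\big(N\varepsilon^{-2}\log^2k\cdot\min\{\log k,\ \ln(\varepsilon/\delta)\}\big).$$
The sliding window attains this bound throughout the range, so no such filter is easier by more than a constant factor. The theorem extends the recent tight squared-error bound for running sums to arbitrary lags, for count-valued inputs. For integer filters of span at most $N$, we also show that the normalized squared error under pure privacy is at most a constant times the $3/2$ power of that under approximate privacy. This exponent is optimal and is achieved in Fast Fourier Transform time.

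## BACKGROUND

[0001] Fawaz, Muthukrishnan and Nikolov [1] asked how much noise a given convolution requires. Their algorithm has error governed by the Wiener norm $\gamma$ of the filter, which is the mean absolute value of its Fourier transform. Their lower bound uses one band of the spectrum and matches up to polylogarithmic factors. They also raised the problem of determining the gap between pure and approximate privacy.

[0002] Lower bounds through factorization norms [2, 3] use all the bands and give mean squared error $\Omega(\gamma^2/\varepsilon^2)$. Littlewood's conjecture, proved by McGehee, Pigno and Smith [4] and by Konyagin [5], says that a 0/1 filter with $k$ ones has $\gamma=\Omega(\log k)$. Together these give $\Omega(\varepsilon^{-2}\log^2k)$ for all such filters. That bound does not grow as $\delta$ decreases, so it cannot distinguish the two notions of privacy.

[0003] The dependence on $\delta$ was recently determined for running sums. Bairaktari, Dahl and Larsen [6] obtained tight bounds on the maximum error for constant $\delta$ and for $\delta=0$. Harrison and Leeman [7] treated all regimes, including mean squared error, which is of order $\log^3N$ under pure privacy for fixed $\varepsilon$. These results hold even for bit streams. The proofs locate a step function by descending a tree of time intervals.

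[0004] A general filter supplies neither a step nor such a tree. The question therefore remains whether some irregular choice of $k$ lags avoids the third logarithm. This is the analogue for privacy of Littlewood's question.

## SUMMARY

[0005] No choice of lags avoids it. Call the nonzero coefficients of a filter its *taps*, ordered from left to right. Let $\mathrm{err}$ be the worst-case expected total squared error divided by the input length $N$. Throughout,
$$0<\varepsilon\le1,\qquad 0\le\delta\le e^{-8}\varepsilon,\qquad U=\ln(\varepsilon/\delta)\in[8,\infty].$$

**Theorem 1.** *Let $h:\mathbb Z\to\mathbb R$ be finitely supported, and let its first $k$ taps have magnitude at least 1, where $2\le k\le N$. Every $(\varepsilon,\delta)$-differentially private algorithm that approximates $h*x$ on all vectors $x$ of $N$ nonnegative counts satisfies*
$$\mathrm{err}\ \ge\ \frac{c}{\varepsilon^2}\,\log^2k\cdot\min\{\log k,\ U\},$$
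*where $c>0$ is an absolute constant.*

[0006] The algorithm may be biased, nonlinear, offline and computationally unbounded. The sliding window shows that the bound is tight (Theorem 3). The case $\delta=0$ implies Littlewood's inequality, by way of an upper bound in terms of $\gamma$ (Theorem 4). The same upper bound leads to the optimal exponent $3/2$ for integer filters (Corollary 5).

[0007] The proof replaces the tree by a doubling argument. Add $n$ random translates of the filter to the noise, and measure the information that the sum reveals per translate. Privacy bounds this quantity when $n$ is small. It never increases when $n$ doubles, and it drops by a constant whenever the corresponding frequency band carries little noise. Hence few bands can carry little noise (Lemma 4).

The second ingredient is a localized Littlewood inequality (Lemma 5). It shows that the filter must have spectral mass near each of $\Omega(\log k)$ scales, unless its Wiener norm is already large.

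[0008] Several tools are borrowed. The reduction to additive noise follows [2, 8]. Monotonicity under doubling is the entropy inequality of Kaimanovich and Vershik [9], and our lower bound on its deficit is a reconstruction attack in the spirit of Dinur and Nissim [10]. The analytic multiplier in Lemma 5 is the device of [4], so we do not claim an independent proof of Littlewood's conjecture. Theorem 4 applies Zou's sparse input smoothing [11] to a Gaussian form of the mechanism in [1].

## DETAILED DESCRIPTION

### Notation and Convolution

[0009] We write $\log$ for the binary logarithm and measure mutual information in nats. The letters $c,C$ denote positive absolute constants, which are not optimized. The circle $\mathbb T=\mathbb R/\mathbb Z$ has measure 1. We put $e(\theta)=e^{2\pi i\theta}$ and $\hat z(\theta)=\sum_tz_te(t\theta)$.

The input is a vector $x\in\mathbb N^{\mathcal T}$, where $\mathcal T$ is any set of $N$ integers. If $h^{(t)}$ is the translate of $h\neq0$ by $t$, then
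$$h*x=\sum_{t\in\mathcal T}x_th^{(t)}.$$
The *span* $D$ is the distance between the first and last taps. The *Wiener norm* is $\gamma=\int_{\mathbb T}|\hat h|$. Every tap has magnitude at most $\gamma$.

[0010] Sort the frequencies by $|\hat h|$, breaking ties measurably. This partitions $\mathbb T$, up to a null set, into *bands* $G_1,G_2,\dots$ of measures $|G_j|=2^{-j}$, with larger values of $|\hat h|$ in later bands. Define
$$\lambda_j=\operatorname*{ess\,inf}_{G_j}|\hat h|,\qquad w_j=2^{-j}\lambda_j .$$
Then $\lambda_j\le|\hat h|\le\lambda_{j+1}$ almost everywhere on $G_j$, and $w_j\le\gamma$.

### Privacy Model

[0011] An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal A(x)\in T]\le e^\varepsilon\Pr[\mathcal A(x')\in T]+\delta$$
for all Borel sets $T$ whenever $\|x-x'\|_1\le1$. By iteration, inputs at distance $m$ satisfy the same inequality with factor $e^{m\varepsilon}$ and additive term at most $(\delta/\varepsilon)e^{m\varepsilon}$.

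Outputs are real sequences supported on $\mathcal T+\operatorname{supp}h$, and
$$\mathrm{err}=\sup_x\frac1N\,\mathbb E\|\mathcal A(x)-h*x\|_2^2 .$$
If $\mathcal T$ is an interval and $D\le N$, this is within a factor 2 of the mean squared error per output. In the lower bounds we may assume that it is finite.

[0012] A random vector $Z$ is $(M,\Lambda,\eta)$-*stable* if, for all $t\in\mathcal T$ and all Borel sets $T$,
$$\Pr[Z+Mh^{(t)}\in T]\le e^\Lambda\Pr[Z\in T]+\eta .$$
Equivalently, for each $t$ the law $\mu$ of $Z$ splits into nonnegative measures
$$\mu=\alpha+\beta,\qquad \alpha\text{ shifted by }Mh^{(t)}\text{ is at most }e^\Lambda\mu,\qquad \beta\text{ has mass at most }\eta. \tag{1}$$
To obtain $\alpha$, take the minimum of $e^\Lambda\mu$ and the shifted law, and shift it back.

### Lower Bounds

[0013] We first extract stable noise from an arbitrary algorithm.

**Lemma 1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-differentially private. Let $a$ be a real number with $1\le a\le U/4$, and let $m=\lceil a/\varepsilon\rceil$. There is a mean-zero $(m,4a,e^{-4})$-stable vector $Z$ with $\mathbb E\|Z\|_2^2\le N\,\mathrm{err}$.*

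*Proof.* Draw $X$ from the distribution $\pi(x)\propto e^{-\varepsilon\|x\|_1}$, and put $Z=h*X-\mathcal A(X)$. Fix $t$, and let $x^+$ be $x$ with $m$ added at position $t$. Then $\pi(x)=e^{m\varepsilon}\pi(x^+)$, so
$$\begin{aligned}
\Pr[Z+mh^{(t)}\in T]&=\sum_x\pi(x)\Pr[h*x^+-\mathcal A(x)\in T]\\
&\le e^{2m\varepsilon}\sum_x\pi(x^+)\Pr[h*x^+-\mathcal A(x^+)\in T]+e^{m\varepsilon-U}\\
&\le e^{2m\varepsilon}\Pr[Z\in T]+e^{m\varepsilon-U}.
\end{aligned}$$
Now use $m\varepsilon\le2a\le U/2$ and $U\ge8$. Subtracting the mean preserves stability and does not increase the second moment. ∎

**Lemma 2.** *Let $r\ge1$ and $R\ge2r$ be integers. The sum of $R$ independent copies of an $(m,4a,e^{-4})$-stable vector is $(rm,\,4ar+R,\,e^{-R})$-stable.*

*Proof.* Fix $t$ and expand $\mu^{*R}=(\alpha+\beta)^{*R}$ into $2^R$ terms.

In a term with at least $r$ factors $\alpha$, shift $r$ of these factors by $mh^{(t)}$ each, and bound all other factors by $\mu$. The shifted term is at most $e^{4ar}\mu^{*R}$. Together these terms contribute at most $2^Re^{4ar}\mu^{*R}$.

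Every other term has more than $R/2$ factors $\beta$. Their total mass is at most $2^Re^{-2R}\le e^{-R}$. ∎

[0014] The next lemma is the convolution form of the factorization bound of [2, 3]. We include a short proof.

**Lemma 3.** *Every $(\varepsilon,\delta)$-differentially private algorithm has $\mathrm{err}\ge\gamma^2/(230\,\varepsilon^2)$.*

*Proof.* Take $Z$ from Lemma 1 with $a=1$. Define the real sequence $\psi\in\ell_2(\mathbb Z)$ by $\hat\psi=\hat h/|\hat h|$. Its translates are orthonormal, and $\langle\psi^{(t)},h^{(t)}\rangle=\gamma$.

Put $\xi=\langle\psi^{(t)},Z\rangle$ and $y=4\,\mathbb E\xi^2/(m\gamma)^2$. Stability and Markov's inequality give
$$1-y\le\Pr[\xi+m\gamma\ge m\gamma/2]\le e^4y+e^{-4}.$$
Hence $\mathbb E\xi^2\ge(m\gamma)^2/230$. Sum over $t\in\mathcal T$ and apply Bessel's inequality. ∎

[0015] The central lemma limits the number of bands on which stable noise can be small.

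**Lemma 4.** *Let $\ell\ge2$ be an integer with $2^\ell\le N$, and let $Z$ be $(M,\Lambda,\eta)$-stable, where $M>0$ and $\Lambda\ge0$. Call $j\in\{1,\dots,\ell-1\}$ quiet if $w_j>0$ and*
$$\mathbb E\int_{G_j}|\hat Z|^2\le\frac{NM^2w_j^2}{16}.$$
*There are at most $512(1+\Lambda+\eta\ell)$ quiet indices.*

*Proof.* Put $B=2^\ell$ and $q=\lfloor N/B\rfloor$, so that $qB\ge N/2$. Fix $q$ disjoint blocks of $B$ positions in $\mathcal T$.

An *$n$-sample* $J$ is a list of $nq$ independent positions, with $n$ drawn uniformly from each block. Samples are independent of $Z$. Define
$$S(J)=M\sum_ih^{(J_i)},\qquad F(n)=I\big(J;\,Z+S(J)\big).$$

*Step 1: stability bounds $F(1)$.* Let $t$ be uniform in one block. Attach a flag to $Z+Mh^{(t)}$ that records whether $Z$ came from $\alpha$ or from $\beta$ in (1).

Compare the flagged variable with a reference law that gives probability $1/2$ to each flag. On the first flag the reference is $\mu$. On the second it is the average of the $B$ shifted laws. For each fixed $t$, the density with respect to the reference is at most $2e^\Lambda$ on the first flag and at most $2B$ on the second. The relative entropy is therefore at most $\ln2+\Lambda+\eta\ln B$, and so is $I(t;Z+Mh^{(t)})$.

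The entries of a sample are independent. The chain rule thus bounds $F(1)$ by the sum, over entries, of the information about that entry given all the others. Hence
$$F(1)\le q(1+\Lambda+\eta\ell). \tag{2}$$

*Step 2: the doubling identity.* Let $J,J'$ be independent $n$-samples, and put $Y=Z+S(J)+S(J')$. Then
$$F(2n)=I(J;Y)+I(J';Y\mid J)=I(J;Y)+F(n),$$
$$F(n)=I(J;Y,J')=I(J;Y)+I(J;J'\mid Y).$$
Consequently
$$\frac{F(n)}n-\frac{F(2n)}{2n}=\frac{I(J;J'\mid Y)}{2n}\ge0. \tag{3}$$

Fix a quiet $j$, and put $g=2^{-j}$, $n=Bg$ and $p=nq$. Steps 3 and 4 prove that
$$I(J;J'\mid Y)\ge p/256. \tag{4}$$

*Step 3: reduction to estimating signs.* Generate $J,J'$ as follows. Draw two independent $n$-samples $W=((a_i),(b_i))$ and independent uniform signs $s\in\{\pm1\}^p$. Put $(J_i,J_i')=(a_i,b_i)$ if $s_i=1$, and $(b_i,a_i)$ otherwise. The sum $Y$ does not depend on $s$, so $s$ is independent of $(W,Y)$.

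Using fresh randomness, draw $J''$ from the conditional law of $J'$ given $(J,Y)$. Then $(J,J'',Y)$ has the law of $(J,J',Y)$. Also, $J''$ is independent of $(W,s)$ given $(J,Y)$.

Put $O=(W,Y,J'')$ and $\bar s=\mathbb E[s\mid O]$. Since $J$ is a function of $(W,s)$,
$$I(J;J'\mid Y)=I(W,s;J''\mid Y)\ge I(s;J''\mid W,Y)=I(s;O).$$
Independence of the signs and Pinsker's inequality now give
$$I(J;J'\mid Y)\ge\sum_iI(s_i;O)\ge\tfrac12\,\mathbb E\|\bar s\|_2^2. \tag{5}$$

*Step 4: reconstruction in the quiet band.* Regard $L_2(G_j)$ as a real Hilbert space, and define
$$\Pi z=\frac{\hat z}{M\hat h}\Big|_{G_j}.$$
The image of $Mh^{(t)}$ is $\chi_t(\theta)=e(t\theta)$, which has squared norm $g$. Because $j$ is quiet,
$$\mathbb E\|\Pi Z\|^2\le Ng^2/16\le pg/8. \tag{6}$$

Let $f_i=(\chi_{a_i}-\chi_{b_i})/2$, and let $\Gamma$ be the Gram matrix of the $f_i$. The vector $\Pi S(J)$ equals $\sum_is_if_i$ plus a function of $W$.

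The vector $\Pi(Y-S(J''))$ is a function of $O$. Its difference from $\Pi S(J)$ has the law of $\Pi Z$. Conditional expectation minimizes squared error, so (6) implies
$$\mathbb E\Big\|\sum_i(s_i-\bar s_i)f_i\Big\|^2\le pg/8 .$$
By Pythagoras, $\mathbb E[\bar s^{T}\Gamma\bar s]\ge\mathbb E\operatorname{tr}\Gamma-pg/8$.

Parseval's identity gives $\|\mathbb E\chi_{a_i}\|^2\le1/B\le g/2$. Therefore
$$\mathbb E\|f_i\|^2=\tfrac12\big(g-\|\mathbb E\chi_{a_i}\|^2\big)\ge g/4,$$
and
$$\mathbb E[\bar s^{T}\Gamma\bar s]\ge pg/8. \tag{7}$$

We next bound $\Gamma$. Each diagonal entry is at most $g$. For $i\ne i'$, the entry $\Gamma_{ii'}$ is a signed average of four identically distributed inner products, so
$$\mathbb E\,\Gamma_{ii'}^2\le\mathbb E\langle\chi_{a_i},\chi_{a_{i'}}\rangle^2 .$$
Parseval's identity also gives $\sum_{t'\in\mathbb Z}\langle\chi_t,\chi_{t'}\rangle^2\le g$ for every $t$. The expected number of times a sample contains any given position is at most $n/B=g$. Thus $\sum_{i'\ne i}\mathbb E\,\Gamma_{ii'}^2\le g^2$, and
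$$\mathbb E\|\Gamma\|_F^2\le2pg^2 .$$

Let $\Sigma=\mathbb E[\bar s\bar s^{T}\mid W]$. By Jensen's inequality, $0\preceq\Sigma\preceq\mathbb E[ss^T\mid W]=\mathrm{Id}$. Hence $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma$. From (7) and Cauchy–Schwarz,
$$(pg/8)^2\le\big(\mathbb E\operatorname{tr}(\Gamma\Sigma)\big)^2\le2pg^2\,\mathbb E\|\bar s\|_2^2 .$$
So $\mathbb E\|\bar s\|_2^2\ge p/128$, and (5) gives (4).

*Step 5: summation.* Sum (3) over $n=1,2,4,\dots,2^{\ell-1}$. Distinct quiet indices correspond to distinct values of $n$, and each contributes at least $q/512$. The sum is at most $F(1)$. Now apply (2). ∎

[0016] Lemma 4 yields a spectral bound for arbitrary real filters.

**Theorem 2.** *Let $\ell\ge2$ be an integer with $2^\ell\le N$. Suppose that $\rho\ge C\ln\ell$ of the indices $j<\ell$ have $w_j\ge w>0$. Then every $(\varepsilon,\delta)$-differentially private algorithm has*
$$\mathrm{err}\ge\frac{c\,w^2\rho^2\min\{\rho,U\}}{\varepsilon^2\ln(e\ell/\rho)} .$$

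*Proof.* Set $K=2^{13}$ and
$$a=\min\Big\{\frac U4,\frac\rho K\Big\},\qquad r=\Big\lfloor\frac\rho{Ka}\Big\rfloor,\qquad R_0=\Big\lceil\ln\frac{K\ell}\rho\Big\rceil,\qquad R=2r+R_0 .$$
For large enough $C$ we have $a\ge1$ and $1+R_0\le\rho/K$. Also $r\ge1$ and $\rho/(2K)\le ar\le\rho/K$.

Apply Lemmas 1 and 2. The copies have mean zero, so their sum has second moment at most $RN\,\mathrm{err}$. It is $(M,\Lambda,\eta)$-stable with
$$M=rm\ge\frac{\rho}{2K\varepsilon},\qquad 1+\Lambda+\eta\ell=1+4ar+2r+R_0+e^{-R}\ell\le\frac{8\rho}K .$$
By Lemma 4, at most $\rho/2$ indices are quiet. At least $\rho/2$ of the given bands are therefore not quiet. The bands are disjoint, so
$$RN\,\mathrm{err}\ge\frac\rho2\cdot\frac{NM^2w^2}{16}.$$
Finally, $R\le3rR_0$, $r\le\rho/\min\{\rho,U\}$, and $R_0=O(\ln(e\ell/\rho))$. ∎

[0017] Littlewood's inequality bounds only $\sum_jw_j$. To use Theorem 2, we must also know how this sum is distributed over the scales.

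**Lemma 5.** *Let $\varphi$ be the restriction of $h$ to the positions $t\le\tau$. Suppose that all taps of $\varphi$ have magnitude at least 1, and that $A=\|\varphi\|_2^2$ lies in $(2^{j-7},2^{j-6}]$ for an integer $j$. Then some $i\ge1$ satisfies*
$$w_i\ge2^{|i-j|/4-7}.$$

*Proof.* Define $u=(\ln2)\max\{i+1-j,0\}$ on $G_i$. Then
$$\|u\|_2^2\le(\ln2)^2\,2^{1-j}\sum_{d\ge1}d^22^{-d}\le6\cdot2^{-j}\le\frac1{8A}.$$
Let $u_n$ be the Fourier coefficients of $u$, and put
$$v=u_0+2\sum_{n\ge1}u_ne(n\theta),\qquad \Phi=e^{-v}.$$
We have $\operatorname{Re}v=u\ge0$ and $\|v\|_2^2\le2\|u\|_2^2$. Thus $\Phi$ is the boundary value of a bounded analytic function and has only nonnegative frequencies. Moreover $|\Phi|=e^{-u}$ and $|1-\Phi|\le|v|$.

All frequencies of $(\hat h-\hat\varphi)\Phi$ exceed $\tau$, so this function is orthogonal to $\hat\varphi$. Hence
$$\int\hat h\,\Phi\,\overline{\hat\varphi}=A-\int|\hat\varphi|^2(1-\Phi).$$
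The assumption on the taps gives $\|\hat\varphi\|_\infty\le\|\varphi\|_1\le A$. The last integral therefore has modulus at most $A\sqrt A\,\|v\|_2\le A/2$. By Cauchy–Schwarz,
$$\|\hat h\Phi\|_2^2\ge A/4>2^{j-9}.$$

On the other hand, $|\hat h|\le2^iw_i$ on $G_{i-1}$, so
$$\|\hat h\Phi\|_2^2\le\sum_{i\ge2}2^{1-i}\,4^iw_i^2\,4^{-\max\{i-j,0\}}=2^{j+1}\sum_{i\ge2}2^{-|i-j|}w_i^2 .$$
The last sum thus exceeds $2^{-10}$. If the conclusion failed, it would be at most $2^{-14}\sum_{d\in\mathbb Z}2^{-|d|/2}<2^{-11}$, a contradiction. ∎

[0018] **Proof of Theorem 1.** Put $L=\lfloor\log k\rfloor$. Since $\gamma\ge1$, Lemma 3 proves the theorem when $L$ is bounded by an absolute constant. It also proves it when $\gamma\ge L^{3/2}$. We may therefore assume that $L$ is large and $\gamma<L^{3/2}$.

Add the first $k$ taps one at a time. The squared norm of the resulting initial segment grows from 0 to at least $2^L$, in steps of at most $\gamma^2<L^3$. So it meets $(2^{j-7},2^{j-6}]$ for every integer $j\in[L/4,L/2]$. There are at least $L/5$ such integers.

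For each of them, Lemma 5 supplies an index $i$ with
$$w_i\ge2^{d/4-7},\qquad d=|i-j| .$$
Since $w_i\le\gamma$, we have $d\le28+6\log L$. In particular $i<L$.

The numbers $1/((d+1)(d+2))$ sum to 1 over $d\ge0$. Some value $d$ therefore occurs for at least $L/(5(d+2)^2)$ choices of $j$. For that $d$, each $i$ comes from at most two choices of $j$. We obtain $\rho$ distinct indices $i<L$ with $w_i\ge2^{d/4-7}$, where
$$L\ge\rho\ge\frac L{10(d+2)^2}\ge C\ln L .$$

Apply Theorem 2 with $\ell=L$. Using $\ln(eL/\rho)\le L/\rho$ and $\min\{\rho,U\}\ge(\rho/L)\min\{L,U\}$, we get
$$\mathrm{err}\ge c\,\frac{2^{d/2}}{(d+2)^8}\cdot\frac{L^2\min\{L,U\}}{\varepsilon^2}.$$
The factor $2^{d/2}/(d+2)^8$ is bounded below by a positive constant for $d\ge0$. ∎

### Upper Bounds

[0019] In this section $\mathcal T=\{0,\dots,N-1\}$. The following bound is the standard dyadic construction [12, 13], included to verify tightness.

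**Theorem 3.** *For $2\le k\le N$, the filter of $k$ consecutive ones has an $(\varepsilon,\delta)$-differentially private algorithm with $\mathrm{err}=O(\varepsilon^{-2}\log^2k\cdot\min\{\log k,U\})$.*

*Proof.* Let $L=\lfloor\log k\rfloor$. Release independently perturbed sums over all dyadic intervals of length at most $k$. Each input lies in $L+1$ of these intervals. Each of the at most $2N$ outputs is a sum over at most $2(L+1)$ of them.

Laplace noise of scale $(L+1)/\varepsilon$ gives pure privacy and error $O(L^3/\varepsilon^2)$.

For $\delta>0$, Gaussian noise of variance $8U(L+1)/\varepsilon^2$ gives error $O(L^2U/\varepsilon^2)$. Its privacy loss $\mathcal L$ is normal with variance $\nu^2=\varepsilon^2/(8U)$ and mean $\nu^2/2$. The additive privacy term is at most
$$\mathbb E\max\{\mathcal L-\varepsilon,0\}\le\nu e^{-\varepsilon^2/(8\nu^2)}\le\varepsilon e^{-U}=\delta .$$
Use the better of the two algorithms. ∎

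[0020] Now let $h$ be any real filter with exactly $k$ taps, supported in $\{0,\dots,D\}$ with $D\le N$.

**Algorithm 1: FOURIER NOISE WITH RARE JUMPS**

1. Let $P$ be the least power of two with $P\ge N+D$, and pad $x$ with zeros to length $P$.
2. Compute $y_i=|\hat h(i/P)|$ for $0\le i<P$, and their mean $\gamma_P$.
3. Set $\Lambda=2\ln(ek)$, $\tau=2\Lambda/\varepsilon$ and $\sigma^2=4\gamma_P\Lambda/\varepsilon^2$.
4. Draw $Z\sim\mathcal N(0,\sigma^2Q^{-1})$, where $Q$ is the circulant matrix with eigenvalues $y_i+\gamma_P$.
5. Draw independent integers $V_t$ with $\Pr[V_t=n]\propto e^{-\Lambda|n|}$.
6. Compute the circular convolution of $h$ with $x+Z+\tau V$, and release the required coordinates.

**Theorem 4.** *Algorithm 1 is $(\varepsilon,0)$-differentially private and has $\mathrm{err}=O(\gamma^2\ln(ek)/\varepsilon^2)$. It uses $O(N\log N)$ arithmetic operations and $O(N)$ scalar random samples.*

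*Proof.* *Privacy.* Let $f$ be the density of $Z+\tau V$. Fix a point $z$ and a coordinate vector $\mathbf 1_t$, and put $\phi(s)=\ln f(z+s\mathbf 1_t)$. The law of $V_t$ gives $\phi(\pm\tau)\le\phi(0)+\Lambda$.

Put $\kappa=Q_{tt}/\sigma^2=2\gamma_P/\sigma^2=\varepsilon/\tau$. The function $\phi(s)+\kappa s^2/2$ is the logarithm of a positive mixture of exponentials, so it is convex. Hence
$$\phi(\pm\tau)\ge\phi(0)\pm\tau\phi'(0)-\kappa\tau^2/2 .$$
It follows that $|\phi'(0)|\le\Lambda/\tau+\kappa\tau/2=\varepsilon$. This holds at every $z$, which proves privacy.

*Accuracy.* The Gaussian noise contributes variance at most $\sigma^2\gamma_P=4\Lambda\gamma_P^2/\varepsilon^2$ to each output. We have $\operatorname{Var}V_t\le6e^{-\Lambda}$ and $\|h\|_2^2\le k\gamma_P^2$. The jumps therefore contribute at most
$$24\Lambda^2e^{-\Lambda}k\gamma_P^2/\varepsilon^2\le7\Lambda\gamma_P^2/\varepsilon^2 .$$
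Bernstein's inequality $\|\hat h'\|_1\le2\pi D\|\hat h\|_1$ gives $\gamma_P\le\gamma+\|\hat h'\|_1/P\le(1+\pi)\gamma$.

All matrix operations are Fast Fourier Transforms of length $P\le4N$. ∎

### Generalizations and Applications

[0021] *Pure versus approximate privacy.* Let $\mathrm{opt}_\delta(h)$ be the infimum of $\varepsilon^2\,\mathrm{err}$ over $(\varepsilon,\delta)$-differentially private algorithms on $N$ consecutive inputs.

**Corollary 5.** *For every integer filter of span at most $N$, and all $0<\varepsilon\le1$ and $0\le\delta\le e^{-8}\varepsilon$,*
$$\mathrm{opt}_0(h)\le C\,\mathrm{opt}_\delta(h)^{3/2}.$$
*Algorithm 1 achieves this bound. For $\delta=e^{-8}\varepsilon$, the exponent cannot be lowered.*

*Proof.* Let $h$ have $k\ge2$ taps. Apply Theorems 1 and 4 to any sufficiently long input. They give $\log^3k=O(\gamma^2\log k)$, which is Littlewood's inequality $\ln(ek)=O(\gamma)$. That inequality is trivial for $k=1$.

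Theorem 4 now gives $\varepsilon^2\,\mathrm{err}=O(\gamma^3)$, while Lemma 3 gives $\mathrm{opt}_\delta=\Omega(\gamma^2)$. For windows and $U=8$, Theorems 1 and 3 give $\mathrm{opt}_0=\Theta(\log^3k)$ and $\mathrm{opt}_\delta=\Theta(\log^2k)$. ∎

[0022] *Decayed sums at irregular lags.* Suppose that the taps have magnitudes $b_1\ge b_2\ge\dots\ge b_n$, with any increasing positions and any signs. Theorem 1 applied to $h/b_k$ gives
$$\mathrm{err}\ge\frac c{\varepsilon^2}\max_{2\le k\le\min\{n,N\}}b_k^2\,\log^2k\cdot\min\{\log k,U\}.$$

[0023] *Images and spatial data.* The lower bounds allow any set $\mathcal T$ of $N$ integers. For large $P$, the map $t\mapsto\sum_it_iP^{d-i}$ is additive, and it is injective and preserves lexicographic order on any given finite subset of $\mathbb Z^d$. So Theorem 1 holds for filters on $\mathbb Z^d$, with taps in lexicographic order and the same constant.

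[0024] *Circular convolution.* Suppose that a filter on $\mathbb Z/N\mathbb Z$ is supported in $\{0,\dots,\lfloor N/2\rfloor\}$. Inputs supported on the first $\lceil N/2\rceil$ positions cause no wraparound. Theorem 1 therefore holds for the mean squared error of [1] when $k\le N/2$, with half the constant.

[0025] *The role of the hypotheses.* Some restriction on wraparound is necessary, because the all-ones circular filter is a single counting query. It also matters that the large taps come first. A triangular filter of height 2 can have $k$ taps of magnitude at least 1, span $O(k)$, and $\gamma=2$. Theorem 4 then gives error $O(\varepsilon^{-2}\log k)$.

[0026] In conclusion, among filters on the integers with $k$ taps of magnitude at least 1, the sliding window has the least private squared error up to a constant factor, throughout the stated parameter range. We have not treated inputs restricted to bits, as [7] does for running sums. The sharp analogue for maximum error also remains open.
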